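# Minimax Regret Exponents for Individualized Treatment Rules with Smooth Reward Ratios and a Rougher Main Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft outcome weighted classifiers estimate the ratios of the expected rewards, while hard ones estimate only the decision boundaries. We ask how much a smooth ratio reduces the regret when the boundary is smoother still, and find that the answer depends on the main effect.

Consider a randomized trial with $k\ge2$ treatments, $p\ge2$ covariates and rewards in $[0,1]$, in which the covariate density and the expected rewards are bounded away from zero. Suppose that the reward ratios have Hölder smoothness $\beta$, and cross the value one transversally along graphs of smoothness $\gamma\ge\beta$. Suppose also that the main effect, multiplied by the covariate density, has smoothness $\alpha>0$. Put $D=1+2\beta+\beta(p-1)/\gamma$.

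For $1<\beta\le2$, we determine the minimax regret up to a factor $n^{o(1)}$, for all $\alpha,\gamma,p$ and $k$. If $p>D$, the exponent has infinitely many phases, which accumulate in a square-root singularity at $\alpha=0$. For every $\beta>1$, the minimax regret is $n^{-2\beta/D+o(1)}$ if and only if $\alpha\ge(\beta-1)(p-D)/(p+2)$.

*Key words and phrases:* Higher-order bias correction, minimax regret, moment matching, outcome weighted learning, soft and hard classifiers.

## 1. Introduction

An individualized treatment rule assigns one of $k$ treatments to a patient on the basis of $p$ covariates. Outcome weighted learning (Zhao et al., 2012) estimates the optimal rule by weighted classification, and Zhang et al. (2020) extended it to multiple treatments. Their losses range from soft classifiers, which estimate reward ratios, to hard classifiers, which target only the decision boundary (Liu et al., 2011). In Section A2 of their supplement, they argue through examples that soft classifiers are preferable when the ratios are smooth, and that hard classifiers may be preferable otherwise. This leaves open how much a smooth ratio can reduce the regret.

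The classification literature has a minimax theory for each side. Suppose that the treatment contrast grows linearly away from the boundary, and write $\rho=(p-1)/\gamma$. A $\beta$-smooth ratio gives the plug-in rate $n^{-2\beta/(2\beta+p)}$ (Audibert and Tsybakov, 2007). A $\gamma$-smooth boundary gives the rate $n^{-2/(3+\rho)}$ (Mammen and Tsybakov, 1999). For linear rules, the latter corresponds to the cube-root rate of Kim and Pollard (1990).

For linear boundaries, Horowitz (1992, 1993) combined the two kinds of information and estimated the boundary at the rate $n^{-\beta/(2\beta+1)}$. See also Feng et al. (2022) and Gao and Xu (2022). These results assume a smooth design. Horowitz, for example, requires $\beta-1$ derivatives of the density across the boundary. Such an assumption is restrictive for outcome weighted learning, because weighting by the reward multiplies the covariate density by the main effect. A rough main effect therefore produces a rough design, even when the covariates are uniform.

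In this paper, we give this weighted density its own smoothness $\alpha>0$. We assume rewards in $[0,1]$, densities and mean rewards bounded away from zero, and pairwise boundaries that are transversally crossed graphs (Conditions C1–C3). For $1<\beta\le2$, we find the minimax exponent for every $\alpha$, $\gamma$, $p$ and $k$. In high enough dimension, it passes through infinitely many phases as $\alpha$ decreases. For every $\beta>1$, we find exactly how smooth the main effect must be for the exponent of Horowitz, or its analogue for curved boundaries, to remain attainable. To our knowledge, neither the phases nor this threshold has been determined before.

Our arguments build on work on functional estimation with an unknown design. Higher-order corrections with truncated multiscale products go back to Robins et al. (2008, 2017). Newey and Robins (2018) used independent, undersmoothed nuisance estimates. The duality between polynomial approximation and moment matching appears in Lepski et al. (1999), and Hou and Li (2026) studied design smoothness for pointwise treatment effects.

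The closest lower bound technique is that of Aronow and Lopatto (2026), who considered variance estimation with no smoothness of the design. They realized design-dependent interpolants through density-weighted moments, at a cost measured by product representations. Our lower bound uses the same principle. A smooth design restricts the available representations, and we need perturbations on up to three nested scales to match the upper bound.

Section 2 describes the method, and Section 3 states the results. Section 4 discusses their limits. All proofs are in Section 5.

## 2. Methodology

### 2.1 Outcome Weights as a Design Density

We observe $n$ independent copies of $(X,A,R)$. Here $X=(Z,V)$ lies in $\mathcal X=[0,1]^{p-1}\times[-1,1]$, the treatment $A\in\{1,\dots,k\}$ has known assignment probabilities $\pi_j(x)$, and $R$ is the reward. Write $x=(z,v)$ and $Q_j(x)=E(R\mid X=x,A=j)$, and call $M=\sum_jQ_j$ the main effect. The regret of a rule $d$ is
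$$\mathrm{Reg}(d)=E\max_jQ_j(X)-E\,Q_{d(X)}(X).$$

Let $f_X$ be the density of $X$, and suppose that $0\le R\le1$ and $\pi_j\ge1/L$. To compare treatments 1 and 2, retain each patient in these two arms with probability $R/\{L\pi_A(X)\}$, and record the arm as $Y=\pm1$. This is the rejection sampling of Zadrozny et al. (2003). The retained covariates have density proportional to $w$, and $E(Y\mid X)=\tau(X)$, where
$$w=f_X(Q_1+Q_2),\qquad \tau=\frac{Q_1-Q_2}{Q_1+Q_2}.\tag{2.1}$$
Thus $\tau$ is as smooth as the reward ratio, while $w$ contains the main effect.

### 2.2 A Hard Classifier with a Soft Correction

To test a candidate boundary over a cube $J'$ of values of $z$, shift $v$ so that the candidate becomes $\{v=0\}$. Write
$$\tau(z,v)=\tau(z,0)+v\,u(z,v).$$
The candidate is correct if $\tau(z,0)=0$. We average the labels in a layer of width $t$, after subtracting an independent estimate of $vu$:
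$$\Psi=\frac1{Nt|J'|}\sum_{i:\,Z_i\in J'}K(V_i/t)\{Y_i-V_i\,\hat u_{Z_i}(V_i)\}.\tag{2.2}$$
Here the retained points have intensity $Nw$. The kernel $K$ is bounded and supported on $[-1,1]$, with $\int K=1$ and $\int v^iK(v)\,dv=0$ for $1\le i\le2\beta+1$.

The bias of $\hat u$ enters (2.2) multiplied by $t^{1+\alpha}$. On the other hand, a sufficiently local $\hat u$ may have standard deviation as large as $1/t$ without changing the order of the variance of $\Psi$. We therefore use a slope estimate that can be inconsistent, but has very small bias. It is built from boxes so small that most of them contain no observation.

## 3. Statistical Learning Theory

We introduce the conditions in Section 3.1, give the minimax exponent for $\beta\le2$ in Section 3.2, and treat general $\beta$ in Section 3.3.

### 3.1 Regularity Conditions

Let $\|\cdot\|_\beta$ be the Hölder norm. It bounds the derivatives of order less than $\beta$, and the Hölder constants of the highest of these derivatives with exponent $\beta-\lceil\beta\rceil+1$. Fix $k,p\ge2$, $\alpha>0$ and $1<\beta\le\gamma\le\infty$, with $\beta$ finite.

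The first condition concerns boundedness and overlap.

**Condition 1 (C1).** We have $0\le R\le1$ and $f_X\le L$. The functions $f_X$, $\pi_j$ and $Q_j$ are at least $1/L$ on $\mathcal X$.

The next condition separates the smoothness of the ratios from that of the main effect.

**Condition 2 (C2).** We have $\|Q_i/Q_j\|_\beta\le L$ for all $i,j$, and $\|f_XM\|_\alpha\le L$.

The last condition says that two treatments either never tie, or cross once as $v$ increases.

**Condition 3 (C3).** For each $i<j$, one of the following holds.

1. $|Q_i/Q_j-1|\ge1/L$ on $\mathcal X$.
2. There is a function $b_{ij}$ with $|b_{ij}|\le1/2$ and $\|b_{ij}\|_\gamma\le L$ such that, off its graph, $(Q_i/Q_j-1)/\{v-b_{ij}(z)\}$ has constant sign and absolute value at least $1/L$.

When $\gamma=\infty$, the bound on $\|b_{ij}\|_\gamma$ is replaced by the requirement that $b_{ij}$ be affine.

C3 is a boundary fragment model for each pair of treatments, and $\gamma=\infty$ corresponds to linear learning. Let
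$$\mathcal R_n=\inf_{\hat d}\ \sup\ E\,\mathrm{Reg}(\hat d),$$
where the supremum is over the distributions satisfying C1–C3. Throughout, $L$ is fixed and exceeds a constant depending only on $k,p,\alpha,\beta,\gamma$.

### 3.2 Convergence Rate of the Regret

Put
$$s=\beta-1,\qquad \rho=\frac{p-1}\gamma,\qquad \nu=\frac2p,\qquad D=1+\beta(2+\rho).$$
If $\alpha\ge s$, define $T=1/D$ and $\xi=\beta/D$.

If $\alpha<s$, put $a=\alpha/s$ and $q=1-a$. For $y\ge0$ and integers $j\ge1$, $i\ge0$, let $y_j=y/(q+ja)$ and
$$c_{j,i}=j(y_j-1)+\sum_{l=1}^i(q^ly_j-1)+\nu q^iy_j,\qquad c_j'=j(y_j-1)+(qy_j-1)+\nu y_j.$$
Define
$$\Lambda(y)=\max_{j\ge1}\ \max\{c_{j,0},\ c_{j,1},\ \min(c_{j,2},c_j')\}.\tag{3.1}$$
Each $c_{j,i}$ and $c'_j$ is affine and increasing in $y$, and tends to $-\infty$ locally uniformly as $j\to\infty$. Hence $\Lambda$ is continuous and strictly increasing. Let $y(T)=\Lambda^{-1}(2T)$, and let $(T,\xi)$ be the unique solution with $T>0$ of
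$$\xi=\frac{1-T}{2+\rho}=\min\Big\{\beta T,\ (1+\alpha)T+\frac{s\,y(T)}p\Big\}.\tag{3.2}$$

**Theorem 1.** *Under Conditions C1–C3 with $1<\beta\le2$, we have $\mathcal R_n=n^{-2\xi+o(1)}$ for every $\alpha>0$, $\gamma\ge\beta$, $p\ge2$ and $k\ge2$.*

To read (3.2), take the layer width in (2.2) to be $n^{-T}$. The first equality balances the variance against the error of approximating the boundary. The two entries of the minimum are the two sources of bias.

Reducing the bias of the slope estimate to $n^{-sy/p}$ costs a variance of $n^{\Lambda(y)}$. The term $c_{j,i}$ comes from clusters of $j$ patients within distance $n^{-y_j/p}$, together with $i$ further patients at successively larger distances, with the label read from the farthest patient. The term $c_j'$ has the same configuration as $c_{j,1}$, but reads the label inside the cluster.

Since $\xi>T$, the exponent $\xi$ exceeds the hard exponent $1/(3+\rho)$. If $\gamma>\beta$, it also exceeds the soft exponent $\beta/(2\beta+p)$, because (5.2) below shows that either $\xi=\beta/D$ or $\xi>\beta/p$. Thus, in the setting of Theorem 1 with $\gamma>\beta$, neither classical rate is optimal.

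For each $\alpha$, the exponent equals one of countably many rational functions of $\alpha$, which we call phases. The next result shows that infinitely many of them can occur.

**Corollary 1.** *In the setting of Theorem 1, suppose that $p>D$. As $\alpha\downarrow0$,*
$$\xi=\frac{p+s}{p(3+\rho)}+\Big\{\frac{8s(p-D)}{p^3(3+\rho)^3}\Big\}^{1/2}\sqrt\alpha+O(\alpha).$$
*In particular, no finite collection of rational functions describes the minimax exponent near $\alpha=0$.*

### 3.3 The Smoothness Threshold for the Main Effect

Define
$$\alpha^*=\frac{(\beta-1)(p-D)}{p+2},\qquad \xi_1=\frac{1+\alpha+3s/(p+2)}{1+(2+\rho)\{1+\alpha+2s/(p+2)\}},\qquad T_1=1-(2+\rho)\xi_1.$$

**Theorem 2.** *Under Conditions C1–C3, the following hold for every $\beta>1$ and $\alpha>0$.*

*(a) $\mathcal R_n\ge n^{-2\xi-o(1)}$. This remains true if $X$ and $A$ are known to be uniform and independent.*

*(b) $\mathcal R_n=n^{-2\beta/D+o(1)}$ if and only if $\alpha\ge\alpha^*$.*

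*(c) If $\alpha<\alpha^*$ and $p(1+2T_1)\le(p+2)(1+\alpha/s)$, then $\mathcal R_n=n^{-2\xi_1+o(1)}$. When $\alpha^*>0$, these conditions hold on an interval immediately below $\alpha^*$.*

For example, take linear boundaries, $\beta=2$ and $p=10$. The soft and hard rates are $n^{-2/7}$ and $n^{-2/3}$. The minimax regret is $n^{-4/5+o(1)}$ exactly when $\alpha\ge5/12$, and its exponent $2\xi$ tends to $11/15$ as $\alpha\downarrow0$.

## 4. Discussion

The smoothness of the ratios and of the boundaries does not by itself determine the attainable regret. If $p\le D$, the smoothness $\alpha>0$ of the main effect has no influence on the exponent. If $p>D$, it matters precisely below $\alpha^*$. The number of treatments does not affect the exponent.

For $\beta>2$, outside the ranges in Theorem 2(b) and (c), we do not claim that the lower bound is sharp. We do not determine the subpolynomial factors. The estimator uses the smoothness indices and $L$, and is designed to attain the exponent rather than for use in small trials. Signed rewards and unknown assignment probabilities are not covered.

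## 5. Technical Proofs

Constants $c,C>0$ do not depend on $n$ or on the distribution. The notation $\tilde O$ also hides powers of $\log n$, and $n$ is large. A dyadic number is a power of $1/2$. The theorems follow from two propositions.

**Proposition 1.** *Let $0<\alpha<s$. Let $(T,\xi)$ be any pair with $0<T\le1/3$ and $\xi=(1-T)/(2+\rho)\le\beta T$. If $T>1/p$, suppose also that some $y\ge1$ satisfies*
$$\Lambda(y)\le2T,\qquad \xi\le(1+\alpha)T+sy/p,$$
*and that $y\le1+a$ or $\beta\le2$. Then $\mathcal R_n=\tilde O(n^{-2\xi})$.*

**Proposition 2.** *Let $\beta>1$ and $\alpha>0$, and define $\xi$ as in Section 3.2. For every $\delta>0$, we have $\mathcal R_n\ge cn^{-2\xi-2\delta}$, even when $X$ and $A$ are uniform and independent.*

**Proof of Theorems 1 and 2:** Proposition 2 gives Theorem 2(a). For the remaining claims we may assume $\alpha<s$. Indeed, if $\alpha\ge s$, the upper bound follows from part (b) at any $\alpha'\in(\max(\alpha^*,0),s)$, after enlarging $L$.

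If $y\le1+a$, then $qy\le1$, and $y_j\le1$ for $j\ge2$. Consequently,
$$\Lambda(y)\le\nu y\ \ (y\le1),\qquad \Lambda(y)=(1+\nu)y-1\ \ (1\le y\le1+a),\qquad \Lambda(y)\ge(1+\nu)y-1.\tag{5.1}$$
Put $\bar y(T)=(1+2T)/(1+\nu)$, so that $y(T)\le\bar y(T)$.

The minimum in (3.2) equals $\beta T$ exactly when $y(T)\ge qpT$. By (5.1), this holds whenever $T\le1/p$. Hence the solution of (3.2) satisfies
$$\xi<\beta T\quad\Longrightarrow\quad T>1/p\ \text{ and }\ y(T)>1.\tag{5.2}$$
It also satisfies $T<\xi\le\beta T$, so $1/D\le T<1/3$. Theorem 1 now follows from Proposition 1 with $y=y(T)$.

For part (b), put $T_0=1/D$. A direct calculation shows that $\bar y(T_0)\ge qpT_0$ if and only if $\alpha\ge\alpha^*$. If $\alpha<\alpha^*$, the minimum in (3.2) at $T_0$ is therefore below $\beta T_0$. This gives $T>T_0$ and $\xi<\beta/D$, so part (a) proves necessity.

Suppose that $\alpha\ge\alpha^*$. If $p\le D$, apply Proposition 1 at $T_0\le1/p$. If $p>D$, then
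$$qpT_0\le\bar y(T_0)=1+\frac{2\alpha^*}{sD}<1+a,$$
and we apply it at $T_0$ with $y=\bar y(T_0)$. Since $\xi\le\beta/D$ always, part (a) gives the matching lower bound.

For part (c), $\xi_1$ solves $\xi_1=(1+\alpha)T_1+s\bar y(T_1)/p$. Since $0<\alpha<\alpha^*$, we have $T_1>T_0>1/p$ and $\xi_1<\beta T_1$. The additional assumption says that $\bar y(T_1)\le1+a$. By (5.1), $(T_1,\xi_1)$ solves (3.2), and both propositions apply. The assumption holds strictly at $\alpha=\alpha^*$, and hence just below it. ■

**Proof of Corollary 1:** We have $T\ge1/D>1/p$. If any of $c_{j,0},c_{j,1},c_{j,2},c_j'$ is set equal to $2T$, the solution satisfies
$$1+\frac{2T-\nu}{j+3}\le y_j\le1+\frac{2T-\nu+Ca}{j}.$$
Multiply by $q+ja=1+(j-1)a$ and minimize over $j$. This gives $y(T)=1+2\{a(2T-\nu)\}^{1/2}+O(a)$, uniformly on $[1/D,1/3]$. Then (3.2) becomes
$$(3+\rho)\xi=1+s/p+(2/p)\{s\alpha(2T-\nu)\}^{1/2}+O(\alpha).$$
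It follows that $T-1/p=(p-D)/\{p(3+\rho)\}+O(\sqrt\alpha)$. Substituting this back proves the expansion. No rational function has such an expansion along a sequence tending to zero. ■

**Proof of Proposition 1:** It suffices to estimate each $b_{ij}$ with uniform error $\epsilon'=\tilde O(n^{-\xi})$, with probability $1-O(1/n)$.

To see this, note that the signs of the label averages on $\{v\ge3/4\}$ and $\{v\le-3/4\}$ identify the alternative and the sign in C3, with exponentially small error probability. At each $x$, choose a treatment with the most estimated pairwise wins. It beats every other treatment either directly or through one intermediate treatment. Its loss is therefore $O(\epsilon')$, and is zero unless $|v-b_{ij}(z)|\le\epsilon'$ for some pair. The regret is $O(\epsilon'^2)$.

Fix a pair with boundary $b$. By C1–C3, the function $w$ in (2.1) lies in $[c,C]$, and $\|w\|_\alpha+\|\tau\|_\beta\le C$. Moreover, $\tau/(v-b)$ has constant sign and absolute value in $[c,C]$.

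Use a Poisson$(n/2)$ number of patients, which exceeds $n$ with exponentially small probability. Thin them as in Section 2.1, and split them at random into $C\log n$ groups. The groups are independent Poisson samples of intensity $Nw$, where $N\asymp n/\log n$ is known.

Let $m\asymp N/\log^2n$ be a power of $2^p$, and put $t=m^{-T}$ and $\epsilon=m^{-\xi}$. Define two further scales.

- If $T\le1/p$, let $H=r_*$ be the least dyadic number that is at least $t$.
- If $T>1/p$, let $H=m^{-1/p}$ and $r_*=H^y$.

In the second case, $y\le\bar y(T)\le pT$. In both cases,
$$t\le r_*\le H,\qquad mH^p\ge1,\qquad t^\beta+t^{1+\alpha}r_*^s\le C\epsilon.\tag{5.3}$$

Partition $[0,1]^{p-1}$ into dyadic windows $J$ of side $\ell\asymp\epsilon^{1/\gamma}\log n$, with $\ell=1$ if $\gamma=\infty$. Then $H=o(\ell)$. For $T\le1/p$ this follows from $\xi\le\gamma T$, and for $T>1/p$ from $\xi=(1-T)/(2+\rho)<\gamma/p$.

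The candidates on $J$ are polynomials $\tilde b$ of degree less than $\gamma$, or affine functions if $\gamma=\infty$, with $|\tilde b|\le3/4$ on $J$. Their coefficients about the center of $J$ are required to be multiples of $\epsilon$ bounded by $L+1$. There are polynomially many candidates, and one of them, $\tilde b_0$, is within $\tilde O(\epsilon)$ of $b$.

Fix a candidate, put $\Delta=\sup_J|\tilde b-b|$, and replace $v$ by $v-\tilde b(z)$. This preserves the Hölder bounds up to constants. In the new coordinates, $|\tau(z,0)|\le C\Delta$, and the slope $u(z,v)=\int_0^1\partial_v\tau(z,\lambda v)\,d\lambda$ satisfies $\|u\|_s\le C$.

**Lemma 1.** *For each $z\in J$, there is an estimate $\hat u_z(v)$ that is a polynomial in $v$ of degree less than $\beta$. It uses a fixed, bounded number of the Poisson samples, and only their points above the dyadic cube of side $H$ containing $z$. For $|v|\le t$,*
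$$E\hat u_z(v)-u(z,v)=\tilde O(r_*^s+\Delta/t),\qquad \mathrm{var}\,\hat u_z(v)=\tilde O\{1/(t^2mH^p)\}.$$

We first complete the proof of the proposition. Split $J$ into a sufficiently large fixed number of equal dyadic cubes $J'$, and compute (2.2) from a fresh sample.

On $|v|\le t$, the function $w(z,\cdot)$ is a polynomial plus $O(t^\alpha)$. The function $u(z,\cdot)-E\hat u_z$ is a polynomial of size $\tilde O(r_*^s+\Delta/t)$ plus $O(t^s)$. The kernel annihilates $v$ times the product of the two polynomials. By (5.3),
$$E\Psi=\frac1{|J'|}\int_{J'}w(z,0)\tau(z,0)\,dz+\tilde O(\epsilon+t^\alpha\Delta).\tag{5.4}$$

Since $t^2E\hat u_z(v)^2=\tilde O(1)$, the expected variance of $\Psi$ given $\hat u$ is $\tilde O\{1/(mt|J'|)\}$. The mean of $\Psi$ given $\hat u$ is an average of $|J'|/H^{p-1}$ independent terms, each with variance $\tilde O\{1/(mH^p)\}$. As $H\ge t$,
$$\mathrm{var}\,\Psi=\tilde O\{1/(mt\ell^{p-1})\}=\tilde O(\epsilon^2).$$
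Replace $\Psi$ by the median of $C\log n$ independent copies. By the Chebyshev and Hoeffding inequalities, with probability $1-1/n$ these medians are within $\tilde O(\epsilon)$ of $E\Psi$ for all windows, candidates and cubes $J'$.

On each window, choose the candidate minimizing $\max_{J'}|\Psi|$. By (5.4), this criterion is $\tilde O(\epsilon)$ at $\tilde b_0$. For any other candidate, Markov's polynomial inequality gives a cube $J'$ on which $\tilde b-\tilde b_0$ has constant sign and at least half its maximum absolute value. Unless $\Delta=\tilde O(\epsilon)$, the function $\tau(z,0)$ has constant sign and size at least $c\Delta$ on this cube. The criterion is then at least $c\Delta-\tilde O(\epsilon)$. Hence the chosen candidate has $\Delta=\tilde O(\epsilon)$. ■

**Proof of Lemma 1:** For dyadic $r\le H$, let $B_r$ be the product of $[r,2r]$ and the dyadic cube of side $r$ containing $z$. Define $\bar B_r$ in the same way, with $[-2r,2r]$ in place of $[r,2r]$. Let $w_r$ be the average of $w$ over $B_r$. On $B_r$ we have $\tau/v=u+O(\Delta/r)$.

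For a known bounded function $F$, the averages of $wF$ and of $wF\,r\tau/v$ over $B_r$ have unbiased estimates that are linear in one Poisson sample. These have bounded mean and variance $O\{1/(mr^p)\}$.

If $N_H$ counts the points of a sample in $B_H$, then $NH^p/(N_H+1)$ has variance $O\{1/(mH^p)\}$ and mean
$$\kappa=\{1-\exp(-NH^pw_H)\}/w_H.$$
Thus $1-\kappa w_H$ is smaller than every power of $n$. We estimate any product of these quantities without bias by using a different sample for each factor.

*Case 1: $T\le1/p$ or $y\le1+a$.* Let $P_r$ be the Lebesgue projection in $L^2(B_r)$ onto polynomials of degree less than $\beta$. Then $\sup_{\bar B_r}|P_rF|\le C\sup_{B_r}|F|$. On $\bar B_H$, we have $P_Hw=w+O(H^\alpha)$ and $1-\kappa P_Hw=O(H^{\min(\alpha,1)})$. Therefore
$$\omega=\kappa\sum_{i=0}^{\lceil\alpha\rceil}(1-\kappa P_Hw)^i\quad\text{satisfies}\quad\omega w=1+O(H^\alpha).$$
For a polynomial $\tilde u$ of degree less than $\beta$, consider the update
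$$\tilde u\ \mapsto\ \tilde u+P_r\{\omega w(\tau/v-\tilde u)\}=P_r(\tau/v)+P_r\{(\omega w-1)(\tau/v-\tilde u)\}.$$
If $|\tilde u-u|\le e$ on $B_r$, the new error on $\bar B_r$ is $O(r^s+\Delta/r+H^\alpha e)$.

Start from zero and update $\lceil s/\alpha\rceil$ times at scale $H$. Then update once at a dyadic scale $r\asymp r_*$. The final error is $O(r_*^s+H^{s+\alpha}+\Delta/t)$, and $H^{s+\alpha}\le r_*^s$ in this case.

The result, multiplied by $r$, is a polynomial of bounded degree and bounded coefficients in $\kappa$ and the averages above. Each monomial contains at most one average from the last update, and all its other factors have scale $H$. Its unbiased estimate thus gives $\mathrm{var}\,\hat u=O\{1/(mr^{p+2})\}$. This is the required bound when $T\le1/p$. When $T>1/p$, it is $O(m^{(1+\nu)y-1})=O(t^{-2})$ by (5.1), and $mH^p=1$.

*Case 2: $T>1/p$, $y>1+a$ and $s\le1$.* Here $p\ge4$, so $\nu\le1/2$. Also $(1+\nu)y\le1+2T\le5/3$. It follows that $a+\nu<2/3$ and $q>1/3+\nu$. Hence
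$$y\le5/3,\qquad q\ge q^2\ge\nu a.\tag{5.5}$$

It suffices to estimate the number $u=u(z,0)$. Put $\delta_r=\kappa(w_r-w_{2r})=O(r^\alpha)$ for $r<H$. Let $\mu_r$ be $\kappa$ times the average of $w\tau/v$ over $B_r$, so that $\mu_r=\kappa w_ru+O(r^s+\Delta/r)$. This yields three relations:
$$\text{(i) }\ u\approx\mu_H,\qquad\text{(ii) }\ \delta_ru\approx\mu_r-\mu_{2r},\qquad\text{(iii) }\ u\approx\mu_r-\sum_{r\le r'<H}\delta_{r'}u.$$
The sum is over dyadic $r'$. The errors are $O(H^s)$, $O(r^s)$ and $O(r^s)$, respectively, plus $O(\Delta/t)$ when $r\ge t$.

Let $j$ be the least index with $c_j'>2T$, or $j=\infty$ if there is none. Starting from $u$, we repeatedly rewrite terms of the form $\delta_{r_1}\cdots\delta_{r_d}u$. For such a term of degree $d$, write $r_i=H^{\zeta_i}$ and put
$$S=\sum_i\zeta_i,\qquad\bar\zeta=\max_i\zeta_i,\qquad\eta=y-aS.$$
Apply the first applicable rule below.

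1. If $\eta\le1$, use (i).
2. If $1\le d\le j$ and $q\bar\zeta\ge\eta$, use (ii) on the factor with the smallest scale.
3. Otherwise, call the term *open*. Use (iii) with the least dyadic $r\ge H^\eta$. This produces children of degree $d+1$.

The product of the $\delta$'s is $O(H^{saS})$, so each rule incurs an error $O(H^{sy}+\Delta/t)$. All scales used are at least $r_*$. Since $S\ge d$, the recursion has bounded depth and produces $\tilde O(1)$ terms. This proves the bias bound.

The estimate of $\delta_{H^\zeta}$ has second moment $O(m^{\zeta-1})$, and that of $\mu_{H^\zeta}$ has second moment $O(m^{(1+\nu)\zeta-1})$. Define the *cost* of a final product as the sum of these exponents of $m$. We must show that every cost is at most $2T$.

Consider an open term of degree $d$. The product with $\mu_r$ that it generates, and any of its children treated by rule 1, cost at most
$$S+(1+\nu)\eta-d-1.\tag{5.6}$$
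For $d=0$, this equals $c_{1,0}\le2T$, and it also bounds the children treated by rule 2.

For $1\le d\le j$, openness gives $q\bar\zeta<\eta$. Since $\bar\zeta\ge S/d$, we get $S\le dy_d$. If $d<j$, a child treated by rule 2 costs at most
$$S+\eta-d-1+\nu\max(\bar\zeta,\eta)\le S+(1+\nu/q)\eta-d-1.$$
The right side also bounds (5.6), and is nondecreasing in $S$ by (5.5). At $S=dy_d$ we have $\eta=qy_d$, and its value is $c_d'\le2T$.

It remains to treat $d=j+i$ with $j$ finite and $i\ge0$. Rule 2 does not apply to the children of these terms. Passing to a child replaces $S$ by at most $S+\eta=y+qS$. By induction, $S\le(j+\sum_{l=1}^iq^l)y_j$. Since (5.6) is nondecreasing in $S$, it is at most $c_{j,i+1}$.

From $\Lambda(y)\le2T<c_j'$, we obtain $c_{j,1}\le2T$ and $c_{j,2}\le2T<c_j'$. The inequality $c_{j,2}<c'_j$ says that
$$\{q^2-\nu(1-q^2)\}y_j<1.\tag{5.7}$$
For $i\ge3$,
$$c_{j,i}-c_{j,i-1}=q^{i-1}(q-\nu a)y_j-1\le q^2(q-\nu a)y_j-1.$$
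If $q<4/5$, this is negative because $y_j\le5/3$. If $q\ge4/5$, then $q^2\ge\nu(1+q-q^2)$ because $\nu\le1/2$. Equivalently, $q^2(q-\nu a)\le q^2-\nu(1-q^2)$, and (5.7) again makes the difference negative. Thus $c_{j,i}\le2T$ for all $i\ge1$, and $E\hat u^2=\tilde O(t^{-2})$. □

**Proof of Proposition 2:** We may take $\delta$ small. Put
$$\epsilon=n^{-\xi-\delta},\qquad t=n^{-T},\qquad h=\epsilon^{1/\beta},\qquad\ell=1/\lfloor\epsilon^{-1/\gamma}\rfloor.$$
Then $\epsilon=o(t)$, $\epsilon=o(h)$, $h\le\ell$, and
$$nt\ell^{p-1}\epsilon^2\le Cn^{-2\delta}.\tag{5.8}$$

*Step 1: The hypotheses.* Let $X$ and $A$ be uniform and independent. Given functions $w\in[1/2,2]$ and $\tau\in[-2,2]$, let $R$ be Bernoulli with
$$Q_1=\frac w4\Big(1+\frac\tau4\Big),\qquad Q_2=\frac w4\Big(1-\frac\tau4\Big),\qquad Q_i=\frac w{4i}\quad(i\ge3).$$

Partition $[0,1]^{p-1}$ into windows $J$ of side $\ell$. Let $0\le b_J\le\epsilon$ be a rescaled smooth bump, supported in the middle half of $J$ and equal to $\epsilon$ on its middle quarter. If $\gamma=\infty$, take $b_J\equiv\epsilon$. Let $\psi$ be smooth, with $0\le\psi\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $\sigma_J\in\{0,1\}$, put
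$$b_\sigma=\sum_J\sigma_Jb_J,\qquad\tau_\sigma=v-b_\sigma(z)\psi(v/h).$$
Then $\tau_\sigma/(v-b_\sigma)\to1$ uniformly, and $\|\tau_\sigma\|_\beta\le C$. For finite $\gamma$, also $\|b_\sigma\|_\gamma\le C$.

For each $\sigma$, we will construct a prior on distributions satisfying C1–C3 with $b_{12}=b_\sigma$. We will show that changing one coordinate of $\sigma$ changes the mixture law of the data by $o(1)$ in total variation.

This suffices by Assouad's argument (Tsybakov, 2009, Chapter 2). On the set $\{b_J=\epsilon,\ \epsilon/4\le v\le3\epsilon/4\}$, the optimal treatment changes with $\sigma_J$, and a mistake costs at least $c\epsilon$. Each window therefore contributes at least $c\epsilon^2\ell^{p-1}$ to the average regret, and the total is at least $c\epsilon^2$.

If $\xi=\beta T$, take $w=1$ and $\tau=\tau_\sigma$. The Kullback–Leibler divergence between neighbors is at most $Cnh\ell^{p-1}\epsilon^2$. Since $h\le t$, (5.8) completes this case.

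Assume from now on that $\xi<\beta T$, and put $y=y(T)$. By (5.2), $T>1/p$ and $y>1$. As before, $\xi<\gamma/p$. For small $\delta$, we thus have $t<h$ and $n^{-1/p}=o(\ell)$. Equation (3.2) gives
$$s<sy<p,\qquad\epsilon\,t^{-1-\alpha}n^{sy/p}=n^{-\delta}.\tag{5.9}$$

Choose $j$ attaining the maximum in (3.1). Let $I\in\{0,1,2\}$ index the first of $c_{j,0}$, $c_{j,1}$, $\min(c_{j,2},c_j')$ that equals $2T$. Then
$$q^Iy_j>1.\tag{5.10}$$
For $I=0$, this follows from $2T>\nu$. For $I\ge1$, it follows from $c_{j,I}>c_{j,I-1}$.

*Step 2: Layers and blocks.* Fix a window $J$, and put
$$G=\{1-\psi(v/t)\}\log\{1-b_J(z)\psi(v/h)/v\}.$$
Then $ve^G=v-b_J\psi(v/h)$ for $|v|\ge t$, and the two sides differ by $O(\epsilon)$ elsewhere.

Decompose $1-\psi(v/t)$ into the differences $\psi(v/t')-\psi(2v/t')$, for $t'=2t,4t,\dots$. This splits $G$ into $O(\log n)$ nonzero layers, all with $t'\le4h$. The layer at $t'$ is supported in $t'/4\le|v|\le t'$, and its $i$th derivatives are $O(\epsilon t'^{-1-i})$.

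For this layer, put $\theta=(t/t')^{1/p}$, and choose dyadic scales
$$r_i\asymp\theta\,n^{-q^iy_j/p},\qquad0\le i\le I.$$
By (5.9), $n^{-y/p}\ge n^{\delta/s}h(h/t)^{1/s}$. Since $y_j\le y$ and $s<p$, this gives $r_0\ge t'$.

Use a smooth partition of unity in $z$ to split the layer into functions $g_c$, indexed by dyadic cubes $c$ of side $r_0$. These functions have bounded overlap and obey the same derivative bounds.

To each $c$ attach smooth cutoffs $\chi_0,\dots,\chi_I$ with values in $[0,1]$, as follows.

- The cutoff $\chi_i$ depends only on the dyadic ancestor of $c$ of side $r_i$.
-It is a rescaled fixed bump, supported within $Cr_i$ of this ancestor in $z$, and in $|v|\le Cr_i$.
- We have $\chi_0=1$ on the support of $g_c$, and $\chi_{i+1}=1$ on the support of $\chi_i$.

Group the cubes $c$ by their ancestor of side $r_I$. All functions attached to one group are supported in a box $B$ of diameter $O(r_I)$, which we call a *block*. Let $g_B$ be the sum of its $g_c$, and discard the block if $g_B$ vanishes on $\mathcal X$.

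Each layer has $O\{(\ell/r_I)^{p-1}\}$ blocks, whose intersections with $\mathcal X$ lie above $J$. They can be colored with boundedly many colors so that blocks of one color are disjoint. By (5.10), $n|B|\le n^{-c}$. There are polynomially many blocks in all. Hence, for a fixed integer $d_0$, with probability at least $1-1/n$ no block contains more than $d_0$ observations.

*Step 3: The priors.* Define
$$\|\phi\|_*=\max_{0\le i\le\lceil\beta\rceil}\ \sup_x\ (|v|+\epsilon)^{(i-s)_+}|\nabla^i\phi(x)|.$$
By Leibniz's rule, this norm is submultiplicative up to a constant on $|v|\le1$, as is $\|\cdot\|_\alpha$. Put $\iota=(\log n)^{-2}$. Let $\Omega_B$ be the set of pairs $(W,U)=(1+f,1+\phi)$, where $f$ and $\phi$ are smooth, supported in $B$, and satisfy $\|f\|_\alpha\le\iota$ and $\|\phi\|_*\le\iota$.

For $1\le d\le d_0$ and $0\le i\le d$, define a function on $B^d$ by
$$\mathcal M_{i,d}(W,U)=\prod_{l\le d}W(x_l)\prod_{l\le i}v_lU(x_l).$$
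Equip collections of such functions with the Hilbert norm $\|\mathcal M\|^2=\sum_{i,d}n^d\int_{B^d}\mathcal M_{i,d}^2$.

**Lemma 2.** *There are finitely supported probability measures $\Pi_B^0$ and $\Pi_B^1$ on $\Omega_B$ such that*
$$\Big\|\int\mathcal M(W,U)\,d\Pi_B^0-\int\mathcal M(W,Ue^{g_B})\,d\Pi_B^1\Big\|^2\le Cnt\epsilon^2r_I^{p-1}.$$

Given $\sigma$, draw the pairs $(W_B,U_B)$ independently, using $\Pi_B^{\sigma_J}$ for the blocks of window $J$. Put
$$w=\prod_BW_B,\qquad\tau=\tau_\sigma\prod_BU_B.$$

We check C1–C3. The blocks form $O(\log n)$ families of disjoint sets, so $\|w-1\|_\alpha\to0$ and $\|\prod_BU_B-1\|_*\to0$. In particular, $\tau/(v-b_\sigma)\to1$.

Next, $|\tau_\sigma|\le|v|+\epsilon$, and $|\nabla^i\tau_\sigma|\le C(|v|+\epsilon)^{-(i-\beta)_+}$ for $1\le i\le\lceil\beta\rceil$. Leibniz's rule gives $|\nabla^i\tau|\le C|v|^{-(i-\beta)_+}$ for $i\le\lceil\beta\rceil$. Two points at small distance $\lambda$ can be joined by two vertical segments of length $O(\lambda)$ and one horizontal segment in $|v|\ge\lambda$. Integrating the bound for $i=\lceil\beta\rceil$ along this path shows that $\|\tau\|_\beta\le C$. Thus C1–C3 hold for large $L$.

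*Step 4: Comparison of the mixtures.* Change $\sigma_J$ from zero to one. For one layer and one color of $J$ at a time, replace $\Pi_B^0$ by $\Pi_B^1$, and simultaneously replace $U_B$ by $U_Be^{g_B}$. All intermediate reward probabilities are bounded away from zero and one.

For one such switch, condition on the covariates, the treatments, and the parameters of all blocks not being switched. The reward vectors in the switched blocks are then independent, and the other rewards have the same law before and after the switch.

Inside a switched block, each reward probability is a linear combination, with bounded coefficients, of $1$, $W_B(x)$ and $W_B(x)vU_B(x)$. Suppose that the block contains at most $d_0$ observations. Each reward vector then has probability at least $c$ under both mixtures. The difference of its two probabilities is a bounded combination of the moment differences in Lemma 2, evaluated at tuples of distinct observations.

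The squared Hellinger distance for this block is therefore at most $C$ times the sum of squares of these differences. The expectation of that sum is at most $Cnt\epsilon^2r_I^{p-1}$ by Lemma 2. Squared Hellinger distance is subadditive over independent blocks, so the total variation for one switch is at most
$$1/n+C(nt\epsilon^2\ell^{p-1})^{1/2}\le Cn^{-\delta}.$$

After $O(\log n)$ switches, it remains to replace $ve^G$ by $v-b_J\psi(v/h)$. Given all block parameters, this has Kullback–Leibler divergence at most $Cnt\ell^{p-1}\epsilon^2$. By (5.8), the total variation between neighboring mixtures is $O(n^{-\delta}\log n)$, as required. ■

**Proof of Lemma 2:** Write $g=g_B$ and $\mathcal E=nt\epsilon^2r_I^{p-1}$. For a vector $\Xi$ of norm at most one in the Hilbert space, put $F(W,U)=\langle\Xi,\mathcal M(W,U)\rangle$. Let $\mathrm{osc}\,F=\sup_{\Omega_B}F-\inf_{\Omega_B}F$. We will prove that
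$$|F(W,Ue^g)-F(W,U)|\le\mathrm{osc}\,F+C\mathcal E^{1/2}\qquad\text{on }\Omega_B.\tag{5.11}$$
This gives $\inf F(W,Ue^g)\le\sup F(W,U)+C\mathcal E^{1/2}$ for every $\Xi$. By the separating hyperplane theorem, the convex hulls of the two sets of moments are then within distance $C\mathcal E^{1/2}$, which proves the lemma.

The function $F$ is a polynomial of degree at most $2d_0$ in $(f,\phi)$. Interpolation along lines through the origin bounds each of its nonconstant homogeneous parts by $C\,\mathrm{osc}\,F$ on the ball of radius $\iota$. Polarization then bounds the multilinear norms of its derivatives at any point of $\Omega_B$:
$$\|F^{(l)}\|\le C\iota^{-l}\,\mathrm{osc}\,F,\qquad l\ge1.\tag{5.12}$$

For each cube $c$ of the block, use its cutoffs to define
$$\begin{aligned}
\Theta^c_l(x_1,\dots,x_l;x)&=(-1)^l\chi_0(x)^{j-l}\prod_{i\le l}\chi_0(x_i),&&0\le l<j,\\
\Theta^c_j(x_1,\dots,x_j;x)&=(-1)^j\chi_1(x)\prod_{i\le j}\chi_0(x_i),&&\text{if }I\ge1,\\
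\Theta^c_{j+1}(x_1,\dots,x_{j+1};x)&=(-1)^{j+1}\chi_2(x)\sum_{i\le j+1}\chi_1(x_i)\prod_{i'\ne i}\chi_0(x_{i'}),&&\text{if }I=2.
\end{aligned}$$
All other $\Theta_l^c$ are zero. Each is symmetric in its first $l$ arguments. For a configuration $\mathbf x=(x_1,\dots,x_d)$, define
$$g_{\mathbf x}(x)=\sum_c\sum_{l_0\le d}g_c(x_{l_0})\sum_{S\subseteq\{1,\dots,d\}\setminus\{l_0\}}\Theta^c_{|S|}(\mathbf x_S;x).$$
The $(i,d)$ component of $\mathcal M(W,Ue^g)-\mathcal M(W,U)$ equals $\mathcal M_{i,d}(W,U)$ times
$$\sum_{l\le i}g_{\mathbf x}(x_l)\ +\ \sum_{l\le i}\{g(x_l)-g_{\mathbf x}(x_l)\}\ +\ O\Big\{\sum_{l\le i}g(x_l)^2\Big\}.\tag{5.13}$$
We bound the three contributions in turn.

*The first term.* Take the multilinear derivative of $\mathcal M_{i,d}$ in the directions $Wf_0,\dots,Wf_e$ of its first argument and $U\phi$ of its second. The result is
$$\mathcal M_{i,d}(W,U)\sum_{l_0,\dots,l_e\ \text{distinct}}f_0(x_{l_0})\cdots f_e(x_{l_e})\sum_{l\le i}\phi(x_l).$$
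Thus the first term contributes a combination of derivatives of $F$, in which $f_0=g_c$ and the other directions are cutoffs or their powers.

The sum over $c$ costs no additional factor. Give each cutoff direction its own family of independent random signs, indexed by the ancestors at its scale. Replace that direction by the signed sum over these ancestors. Replace $g_c$ by the sum over $c$ of $g_c$ times the product of the corresponding ancestors' signs. By multilinearity, averaging over the signs recovers exactly the original sum over $c$.

By bounded overlap, a signed sum of the $g_c$ has $\|\cdot\|_\alpha\le C\epsilon t'^{-1-\alpha}$. A signed sum of cutoffs at scale $r$ has $\|\cdot\|_\alpha\le Cr^{-\alpha}$ and $\|\cdot\|_*\le Cr^{-s}$. For the three kinds of $\Theta_l^c$, the products of the cutoff norms are therefore at most constants times
$$r_0^{-s-(j-1)\alpha},\qquad r_0^{-j\alpha}r_1^{-s},\qquad r_0^{-j\alpha}r_1^{-\alpha}r_2^{-s}.$$
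With $\theta$ set to one, each of these has order $n^{sy/p}$, because
$$1+(j-1)a=ja+q=ja+aq+q^2.$$
By (5.10), in each product that occurs, the total power of $1/\theta$ is at most $sy<p$. Since $\theta^{-p}=t'/t$, (5.9) and (5.12) bound the first contribution by
$$C\iota^{-j-3}\,\epsilon t'^{-1-\alpha}\theta^{-p}n^{sy/p}\,\mathrm{osc}\,F\le C\iota^{-j-3}n^{-\delta}\,\mathrm{osc}\,F\le\mathrm{osc}\,F.$$

*The second term.* Put
$$\Gamma_l^c(x_1,\dots,x_l;x)=\Theta_l^c(x_1,\dots,x_l;x)+\Theta_{l+1}^c(x_1,\dots,x_l,x;x).$$
Because the cutoffs are nested, these functions vanish, with at most two exceptions. The first is $\Gamma^c_{j+I-1}=\Theta^c_{j+I-1}$. The second occurs only when $I=2$, and is
$$\Gamma_j^c=(-1)^{j+1}\chi_0(x)\sum_{i\le j}\chi_1(x_i)\prod_{i'\ne i}\chi_0(x_{i'}).$$
Let $v$ denote the last coordinate of $x$, and put $\lambda_i=nr_i^p$. The quantity $\sum_ln^{l+1}\int v^2(\Gamma_l^c)^2$ is bounded by a constant times

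- $r_0^2\lambda_0^j\le Cn^{-c_{j,0}}$, if $I=0$;
- $r_1^2\lambda_0^j\lambda_1\le Cn^{-c_{j,1}}$, if $I=1$;
- $r_0^2\lambda_0^j\lambda_1+r_2^2\lambda_0^j\lambda_1\lambda_2\le C(n^{-c_j'}+n^{-c_{j,2}})$, if $I=2$.

By the choice of $j$ and $I$,
$$\sum_ln^{l+1}\int v^2(\Gamma_l^c)^2\le Ct^2.\tag{5.14}$$

In $g_{\mathbf x}(x_1)$, separate the terms with $l_0=1$. In the others, pair $S$ with $S\cup\{1\}$. Since $\Theta_0^c=1$ on the support of $g_c$,
$$g_{\mathbf x}(x_1)-g(x_1)=\sum_cg_c(x_1)\sum_{\emptyset\ne S\not\ni1}\Theta^c_{|S|}(\mathbf x_S;x_1)+\sum_c\sum_{l_0\ne1}g_c(x_{l_0})\sum_{S\not\ni1,\,l_0}\Gamma^c_{|S|}(\mathbf x_S;x_1).\tag{5.15}$$
For $i\ge1$, we have $|\mathcal M_{i,d}|\le C|v_1|$. Square (5.15), multiply by $n^dv_1^2$, and integrate over $B^d$. The $g_c$ have bounded overlap, and each unconstrained variable contributes $n|B|\le1$. Moreover,
$$\sum_c\int v^2g_c^2\le Ct'\epsilon^2r_I^{p-1},\qquad\sum_c\int g_c^2\le C\epsilon^2r_I^{p-1}/t'.$$

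Every term of the first sum in (5.15) requires another point to lie in the support of $\chi_0$. This contributes a factor $C\lambda_0\le C\theta^p=Ct/t'$, so the first sum gives at most $C\mathcal E$. By (5.14), the second sum gives at most $Cn\epsilon^2r_I^{p-1}t^2/t'\le C\mathcal E$. By symmetry, the second term of (5.13) contributes a vector of squared norm at most $C\mathcal E$.

*The third term.* Its squared norm is at most
$$Cn\int v^2g^4\le Cn\epsilon^4r_I^{p-1}/t'\le C\mathcal E,$$
because $\epsilon\le t\le t'$. Applying the Cauchy–Schwarz inequality to the last two contributions proves (5.11). □

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-Minimax Variance Estimation under Rough Random Design. arXiv:2607.13170.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast Learning Rates for Plug-in Classifiers. *Annals of Statistics* **35**, 608–633.

Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and Minimax Estimation of Individualized Thresholds in High Dimension with Binary Responses. *Annals of Statistics* **50**, 2284–2305.

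Gao, W. Y. and Xu, S. (2022). Two-Stage Maximum Score Estimator. arXiv:2009.02854.

Horowitz, J. L. (1992). A Smoothed Maximum Score Estimator for the Binary Response Model. *Econometrica* **60**, 505–531.

Horowitz, J. L. (1993). Optimal Rates of Convergence of Parameter Estimators in the Binary Response Model with Weak Distributional Assumptions. *Econometric Theory* **9**, 1–18.

Hou, Y. and Li, Z. (2026). Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness. arXiv:2610.18623.

Kim, J. and Pollard, D. (1990). Cube Root Asymptotics. *Annals of Statistics* **18**, 191–219.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields* **113**, 221–253.

Liu, Y., Zhang, H. H., and Wu, Y. (2011). Hard or Soft Classification? Large-Margin Unified Machines. *Journal of the American Statistical Association* **106**, 166–177.

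Mammen, E. and Tsybakov, A. B. (1999). Smooth Discrimination Analysis. *Annals of Statistics* **27**, 1808–1829.

Newey, W. K. and Robins, J. M. (2018). Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals. *IMS Collections* **2**, 335–421.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax Estimation of a Functional on a Structured High-Dimensional Model. *Annals of Statistics* **45**, 1951–1987.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zadrozny, B., Langford, J., and Abe, N. (2003). Cost-Sensitive Learning by Cost-Proportionate Example Weighting. In *Third IEEE International Conference on Data Mining*, 435–442.

Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q., and Liu, Y. (2020). Multicategory Outcome Weighted Margin-based Learning for Estimating Individualized Treatment Rules (with supplementary materials). *Statistica Sinica* **30**, 1857–1879.

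Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating Individualized Treatment Rules Using Outcome Weighted Learning. *Journal of the American Statistical Association* **107**, 1106–1118.
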